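\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\newcommand{\K}{\mathcal{K}}

\begin{document}

\title{A short proof of a Stable-Set threshold based on a separating hyperplane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pucher and Rendl introduced a semidefinite relaxation of Stable-Set with a
cardinality parameter $t$. They proved that its value is positive exactly when
$t$ exceeds Schrijver's bound. We derive this theorem from one separating
hyperplane and the inequality $\sqrt{ab}\leq (a+b)/2$. The argument treats all
$t\geq 1$ at once and needs neither optimality conditions nor monotonicity in
$t$. The equivalence of the two standard formulations of Schrijver's bound, on
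which the original proof relies, becomes a corollary.
\end{abstract}

\section{Introduction}

Throughout, $G$ is a simple graph on the vertices $1,\ldots,n$, with edge set
$E(G)$ and adjacency matrix $A$. A set of pairwise nonadjacent vertices is
stable. Stable-Set is the problem of finding the largest size $\alpha(G)$ of
such a set, and Coloring is the problem of finding the least number $\chi(G)$
of stable sets that cover all vertices.

Both problems can be phrased by counting edges. Let $s(k)$ be the least number
of edges spanned by $k$ vertices, and let $c(k)$ be the least number of
monochromatic edges when $k$ colors are available. Then $s(k)>0$ means
$\alpha(G)<k$, and $c(k)>0$ means $\chi(G)>k$. Pucher and Rendl~\cite{PR} relax
$c(k)$ and $s(k)$ to the following semidefinite programs, defined for real
$t\geq 1$:
\begin{align*}
P(t)\quad & \min \tfrac12\langle A,Y\rangle \colon
  \begin{pmatrix} Y & e\\ e^T & t\end{pmatrix}\succeq 0,\quad
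  \diag(Y)=e,\quad Y\geq 0,\\
Q(t)\quad & \min \tfrac12\langle A,X\rangle \colon
  X\succeq 0,\quad X\geq 0,\quad \trace(X)=t,\quad Xe=t\diag(X).
\end{align*}
We write $C(t)$ for the value of $P(t)$ and $S(t)$ for the value of $Q(t)$. An
infeasible problem has value $+\infty$. Both values are nonnegative, and
whether they vanish is a question about the convex cone
\[
\K:=\{X\colon X\succeq 0,\ X\geq 0,\ X_{i,j}=0\ \ \forall [i,j]\in E(G)\}.
\]

\begin{lem}\label{zero}
Each of the problems $P(t)$ and $Q(t)$ has value $0$ if and only if it has a
feasible matrix in $\K$.
\end{lem}
\begin{proof}
The feasible set is compact, so the minimum is attained unless this set is
empty. The objective is the sum of the entries on the edges, and these entries
are nonnegative.
\end{proof}

Schrijver's refinement~\cite{Schrijver} of the Lov\'asz number
$\vartheta(G)$, see~\cite{Lovasz}, is defined over the same cone:
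\begin{equation}\label{schrijver}
\vartheta^+(G):=\max\ \langle J,X\rangle\colon\quad X\in\K,\quad \trace(X)=1.
\end{equation}
The main theorem of Pucher and Rendl \cite[Theorem~17]{PR} states that
$S(t)>0$ if and only if $t>\vartheta^+(G)$.

The difficulty is to meet the $n$ equations $Xe=t\diag(X)$ inside $\K$ for
every $t$ between $1$ and $\vartheta^+(G)$. In~\cite{PR} this is done in two
stages. First, the equations are verified at $t=\vartheta^+(G)$ for the optimal
solutions of a second formulation of $\vartheta^+(G)$ (Lemma~16 there). This
uses the equivalence of the two formulations, which is quoted from Lov\'asz and
Schrijver~\cite{LS}. Second, a map from the feasible set of $Q(t)$ to that of
$Q(t')$ is constructed for $t'<t$, and monotonicity of $S$ is deduced
(Lemmas~14 and~15 there).

More direct treatments of the first stage are known. Gijswijt
\cite[Proposition~9]{Gijswijt} and de Carli Silva and Tun\c{c}el
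\cite[Lemma~4]{CT} obtain the row sums of an optimal matrix by optimizing over
its diagonal scalings. For $\vartheta(G)$, Potechin and Xu
\cite[Appendix~F]{PX} perturb one row and column of an optimal matrix, and note
the consequence for the program with a prescribed cardinality. Strong duality
and complementary slackness give the same identity, see \cite[Lemma~B.1]{GL}.
All these arguments derive an optimality condition, which supplies the
equations at the endpoint. Smaller values of $t$ still call for the second
stage.

Our purpose is to give a proof that has neither stage. Instead of solving the
equations, we look at a hyperplane certifying that they have no solution. Its
coefficients must be positive, and scaling by them gives $\vartheta^+(G)<t$ in
one line. The tools are classical. Invariance of $\K$ under diagonal scaling is
also the key property in~\cite{Gijswijt,CT}, and our use of the
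arithmetic-geometric mean inequality is the one familiar from the Schur test
for nonnegative matrices. Only their combination into a proof of this theorem
is claimed as new. The proof is in Section~\ref{sec:stable}, which does not
depend on the brief treatment of Coloring in Section~\ref{sec:color}.

\medskip
Our notation is that of~\cite{PR}. Matrices are real and symmetric, and
$\langle X,Y\rangle=\sum_{i,j}X_{i,j}Y_{i,j}$. We write $X\succeq 0$ for
positive semidefinite and $X\geq 0$ for entrywise nonnegative matrices. The
symbols $e$ and $J$ stand for the all-ones vector and matrix, $I$ for the
identity, and $E_i$ for the matrix whose only nonzero entry is a $1$ in
position $(i,i)$. Finally, $\diag(X)$ is the diagonal of $X$, and $\Diag(y)$ is
the diagonal matrix with diagonal $y$.

\section{Positivity of the relaxation for $c(k)$}\label{sec:color}

The threshold for Coloring is the bound of Szegedy~\cite{Szegedy},
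\begin{equation}\label{szegedy}
\vartheta^-(G):=\min\ t\colon\quad
\begin{pmatrix} Y & e\\ e^T & t\end{pmatrix}\succeq 0,\quad
\diag(Y)=e,\quad Y\in\K.
\end{equation}
This minimum is attained, since the feasible pairs $(Y,t)$ with $t\leq n$ form
a compact set containing $(I,n)$. The next statement is
\cite[Theorem~6]{PR}. It follows directly from the definitions, and we recall
the argument only for completeness.

\begin{thm}
For $t\geq 1$, the value $C(t)$ is positive if and only if $t<\vartheta^-(G)$.
\end{thm}
\begin{proof}
By Lemma~\ref{zero}, $C(t)=0$ if and only if $(Y,t)$ is feasible
for~\eqref{szegedy} for some $Y$. Increasing $t$ preserves feasibility, so this
happens exactly for $t\geq\vartheta^-(G)$.
\end{proof}

\section{Positivity of the relaxation for $s(k)$}\label{sec:stable}

We use the separation theorem in its most basic form: if
$R\subseteq\mathbb{R}^n$ is nonempty, compact and convex, and $0\notin R$, then
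there is a vector $y$ with $y^Tr<0$ for all $r\in R$. (One can take for $-y$
the point of $R$ closest to the origin.)

\begin{thm}\label{main}
For $t\geq 1$, the value $S(t)$ is positive if and only if $t>\vartheta^+(G)$.
\end{thm}
\begin{proof}
Consider the nonempty compact convex set
\[
R:=\{Xe-t\diag(X)\colon X\in\K,\ \trace(X)=1\}.
\]
Dividing the matrices in $Q(t)$ by $t$, we see from Lemma~\ref{zero} that
$S(t)=0$ if and only if $0\in R$.

Suppose $0\in R$, so that $Xe=t\diag(X)$ for some $X\in\K$ of trace one. Adding
these $n$ equations gives $t=\langle J,X\rangle\leq\vartheta^+(G)$.

Suppose $0\notin R$. By separation and homogeneity, there is a vector $y$ with
\begin{equation}\label{sep}
y^TXe<t\,y^T\diag(X)\qquad\text{for all nonzero }X\in\K.
\end{equation}
The choice $X=E_i$ gives $(t-1)y_i>0$, so $y_i>0$ for all $i$. Let $B\in\K$ be
any matrix of trace one, and set $X_{i,j}:=B_{i,j}/\sqrt{y_iy_j}$. Then
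$X\in\K$, because $X=DBD$ with $D=\Diag(y)^{-1/2}$, and we have
$y^T\diag(X)=\trace(B)=1$. Since $X$ is nonnegative and symmetric,
\eqref{sep} yields
\begin{equation}\label{chain}
\langle J,B\rangle=\sum_{i,j}\sqrt{y_iy_j}\,X_{i,j}
\leq\sum_{i,j}\frac{y_i+y_j}{2}\,X_{i,j}=y^TXe<t.
\end{equation}
The maximum in~\eqref{schrijver} is attained by compactness, so
$\vartheta^+(G)<t$.
\end{proof}

In particular, $\lfloor\vartheta^+(G)\rfloor$ is the last integer at which $S$
vanishes.

In~\cite{PR}, the bound $\vartheta^+(G)$ is given both by~\eqref{schrijver} and
by the program~\eqref{lifted} below. We have not used their equivalence, and we
can now deduce it. Thus Theorem~\ref{main} is proved for either definition. The
Cauchy--Schwarz step is taken from \cite[Proposition~7]{Gijswijt}.

\begin{cor}
We have
\begin{equation}\label{lifted}
\vartheta^+(G)=\max\ \trace(X)\colon\quad X\in\K,\quad x=\diag(X),\quad
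X-xx^T\succeq 0.
\end{equation}
\end{cor}
\begin{proof}
Put $t=\vartheta^+(G)$, and note that $t\geq\langle J,E_1\rangle=1$. If $X$ is
feasible for~\eqref{lifted}, then
$\trace(X)^2=(e^Tx)^2\leq\langle J,X\rangle\leq t\trace(X)$, so
$\trace(X)\leq t$. Conversely, Theorem~\ref{main} and Lemma~\ref{zero} provide
$X\in\K$ with $\trace(X)=t$ and $Xe=tx$, where $x=\diag(X)$. For every vector
$v$,
\[
t^2(v^Tx)^2=(v^TXe)^2\leq(v^TXv)(e^TXe)=t^2\,v^TXv.
\]
Hence $X-xx^T\succeq 0$, and $X$ is feasible for~\eqref{lifted} with value $t$.
\end{proof}

\begin{rem}
Let $S'(t)$ be the value of $Q(t)$ when nonnegativity is imposed on the edges
only. It is stated in \cite[Remark~20]{PR} that, for $t\geq 1$, we have
$S'(t)>0$ if and only if $t>\vartheta(G)$. Our proof covers this too. Drop the
condition $X\geq 0$ from $\K$, so that~\eqref{schrijver} defines
$\vartheta(G)$. Lemma~\ref{zero} and the proof of Theorem~\ref{main} are
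unchanged up to the choice of $X$, where we now take
\[
X_{i,j}:=\frac{2B_{i,j}}{y_i+y_j}
=2\int_0^\infty \exp(-uy_i)\,B_{i,j}\exp(-uy_j)\,du.
\]
This is the standard integral solution of a Lyapunov equation. The matrix $X$
vanishes on the edges and is an integral of positive semidefinite matrices, so
$X\in\K$. Again $y^T\diag(X)=1$, and~\eqref{chain} is replaced by
$\langle J,B\rangle=y^TXe<t$.
\end{rem}

\section{Summary and Conclusion}

We have reproved the theorem of Pucher and Rendl that $S(t)$ is positive
exactly for $t>\vartheta^+(G)$, for every graph and every real $t\geq 1$. The
proof also explains why the $n$ row sum equations of $Q(t)$ do not improve on
Schrijver's bound. Any vector $y$ that refutes them in the sense of~\eqref{sep}
is positive, and~\eqref{chain} shows that the vector $e$ then refutes them as
well. The longer route in~\cite{PR} gives further information which the theorem
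does not require, namely explicit feasible matrices and the strict growth of
$S$ between $\vartheta^+(G)$ and $n$.

\end{document}
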